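# How Fast Can the Bayesian-Conformal Diagram Commute?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conformal region built from a Bayesian predictive density approaches the Bayesian highest density region. The known Hausdorff rate is $n^{-1/2}$, plus a leave-one-out stability term. We determine how far this bound can be lowered over all Bayesian models with Lipschitz likelihood and regular level sets. At one prescribed significance level the best exponent is $3/4$, and a one-parameter model attains it. Over an interval of levels the best exponent is $2/3$, and a single prior attains it at all levels at once, up to logarithms. In dimension one, two distinct levels already force the exponent $2/3$, for every prior and every non-conformity score, with no stability assumption.

## 1. Introduction

Conformal Prediction (CP) turns a Bayesian predictive density into a region with distribution-free coverage [9, 11]; see [5] for a survey. Caprio [3, Theorem 11] places this region, the Bayesian density level set, and the region extracted from the conformal credal set in one diagram, and shows that the diagram commutes asymptotically. In regular models, his Proposition 14 bounds the Hausdorff distance between the conformal and Bayesian regions by
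$$O_{\mathfrak P}(n^{-1/2}+\rho_n),\tag{1}$$
where $\rho_n$ is the leave-one-out stability rate of the predictive density. Earlier, Burnaev and Vovk [2] found a Gaussian limit at scale $n^{-1/2}$ for conformalized ridge regression.

The rate in (1) may look final, since $n^{-1/2}$ is the usual limit on estimating an unknown region. Here, however, both regions are functions of the same sample, and their errors can cancel. Minimax bounds for the distance to an oracle region, such as those of Ohn [15], therefore do not apply. We are not aware of a faster rate for continuous likelihoods, or of a lower bound valid across priors.

**Contributions.** We obtain three results.

- *Faster models.* For every level $\alpha$, a one-parameter model has distance $O(n^{-3/4})$ at that level. A fixed nonparametric prior has distance $O(n^{-2/3}(\log n)^{5/3})$ at all levels simultaneously.
- *Matching lower bounds.* In every dimension, distance plus leave-one-out error is at least of order $n^{-3/4}$ at one level, and $n^{-2/3}$ over an interval of levels. When the leave-one-out error is $O(1/n)$, the bound $n^{-3/4}$ holds for the distance alone, and for every score.
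- *A two-level obstruction.* In dimension one, no prior and no score can beat the exponent $2/3$ at two different levels. Each model thus has at most one exceptional level.

Section 2 fixes the setting. Sections 3, 4 and 5 prove the three results, and Section 6 records what remains open.

## 2. Background

### 2.1. Bayesian and Conformal Regions

Let $Y=[0,1]^d$, with the maximum norm $|\cdot|$ and Lebesgue measure $\lambda$. Draw $\theta$ from a prior. Given $\theta$, draw $\mathcal Y_1,\mathcal Y_2,\ldots$ independently from a law $F_\theta$ with density $f_\theta$. Expectations and norms $\|\cdot\|_2$ refer to the joint law $\mathfrak P$.

A *bag* $B$ is a finite multiset of points. We write $B+x$ and $B-x$ for insertion and deletion. Put $B_n=\{\mathcal Y_1,\ldots,\mathcal Y_n\}$, and abbreviate a subscript $B_n$ to $n$. Let $r_B=\mathbb E[f_\theta\mid B]$ be the predictive density and $R_B$ its law. We assume throughout:

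**(i) Lipschitz likelihood.** For some $L\ge2$, every $f_\theta$ is $L$-Lipschitz and takes values in $[1/L,L]$. Every $r_B$ inherits these properties.

**(ii) No plateaus.** No $r_B$ is constant on a set of positive measure.

For $\alpha\in(0,1)$ put $\beta=1-\alpha$. The Bayesian region, called $\mathsf{QUANT}_\alpha$ in [3], is
$$Q_B^\alpha=\{r_B\ge c_B^\alpha\},\qquad R_B(Q_B^\alpha)=\beta .$$
The Full CP region of a Borel score $\psi$ is
$$K_n^\alpha(\psi)=\Big\{x:\ 1+\#\{y\in B_n:\psi(B_n-y+x,y)\ge\psi(B_n,x)\}>\alpha(n+1)\Big\}.$$
Set $D_n^\alpha(\psi)=d_H(K_n^\alpha(\psi),Q_n^\alpha)$, which is infinite if the conformal region is empty. We omit $\psi$ for the Bayesian score $\psi(B,y)=-r_B(y)$, and we omit $\alpha$ when it is clear. The leave-one-out error of [3, Proposition 14] is
$$\mathrm{err}_n=\sup_{x\in Y}\max_{y\in B_n}\|r_{B_n-y+x}-r_n\|_\infty .$$

The lower bounds use one more condition, a volume form of the nonvanishing gradient condition in [3].

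**(iii) Margin at level $\alpha$.** For some $M\ge1$ and all $n$, with probability at least $1-Mn^{-4}$,
$$\lambda\{|r_n-c_n^\alpha|\le t\}\le Mt\quad\text{for all }t>0.$$

Constants $C,C_0,C_1,\ldots$, and those implicit in $\lesssim$, may depend on the model and the levels. They do not depend on $n$, on the scores, or on the auxiliary parameters $\varepsilon,\tau$ below. The sample size is always taken sufficiently large.

### 2.2. Basic Estimates

For $w\in(0,1]$ and Borel $A\subseteq Y$, put
$$k_w(x,x')=(2w)^{-d}\mathbf 1[|x-x'|\le w],\qquad \mathcal E_w(A)=\iint_{A\times A^c}k_w=\mathcal E_w(A^c).$$

**Lemma 1 (Boundary Layers).** *We have*
$$w\,\lambda(A)\lambda(A^c)\lesssim\mathcal E_w(A)\le\lambda\{x\in A:\operatorname{dist}(x,A^c)\le w\}.$$
*Moreover, if $s\ge0$ and $r_{B'}\le r_B+s$ on $Q_{B'}$, then $c_{B'}\le c_B+Cs$.*

*Proof.* The upper bound is immediate. For the lower bound, split the segment from $x$ to $x'$ into $m=\lceil1/w\rceil$ equal steps. The map sending $(x,x')$ to the endpoints of a given step is injective and has Jacobian $m^{-d}$. Hence
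$$2\lambda(A)\lambda(A^c)=\iint|\mathbf 1_A(x)-\mathbf 1_A(x')|\le 2m^{d+1}(2w)^d\mathcal E_w(A).$$

Taking $A=Q_B$ and $w=t/L$ gives $R_B\{c_B\le r_B\le c_B+t\}\gtrsim t$ for $0<t\le L$. If $c_{B'}>c_B+s+t$, then $Q_{B'}\subseteq\{r_B>c_B+t\}$, so
$$\beta=R_{B'}(Q_{B'})\le\beta-R_B\{c_B\le r_B\le c_B+t\}+s.$$
Thus $t\lesssim s$. ∎

Let $v_B=\sup_y\operatorname{Var}(f_\theta(y)\mid B)$ and $\delta_n=(\log n/n)^{1/(d+2)}$. Partition $Y$ into cubic *cells* of side $h=1/\lceil1/\delta_n\rceil$. For $n\le j\le2n$, let $\hat f_j$ be the histogram density of $B_j$ on these cells.

**Lemma 2 (Bayesian Updates).**

*(a) We have $v_{B+x}\asymp v_B$, $\mathrm{err}_n\asymp v_n$, and*
$$\|r_{B+x}-r_B\|_\infty\lesssim v_B,\qquad\|r_{B+x}-r_{B+x'}\|_\infty\lesssim|x-x'|\sqrt{v_B}.$$

*(b) We have $r_{B+x}(y)/r_{B+y}(x)=r_B(y)/r_B(x)$.*

*(c) For $n\le j\le2n$, $\mathbb E\|r_j-\hat f_j\|_\infty\lesssim\delta_n$. Also $\|\mathrm{err}_n\|_2\lesssim\delta_n^2$.*

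*Proof.* Adding $x$ multiplies the posterior by $f_\theta(x)/r_B(x)$. This factor lies in $[L^{-2},L^2]$ and is uniformly Lipschitz in $x$. We get $v_{B+x}\asymp v_B$, part (b), and
$$r_{B+x}(y)-r_B(y)=\operatorname{Cov}\big(f_\theta(x)/r_B(x),\,f_\theta(y)\mid B\big).$$
Cauchy–Schwarz gives the two sup-norm bounds, and hence $\mathrm{err}_n\lesssim v_n$.

For the converse take $B=B_{n-1}$. As a function of $x$, the last display has $R_B$-mean zero and oscillation at most $2\,\mathrm{err}_n$. Setting $x=y$ gives $v_B\le2L\,\mathrm{err}_n$.

Finally, Bernstein's inequality, a union bound over cells, and (i) give $\mathbb E\|f_\theta-\hat f_j\|_\infty^4\lesssim\delta_n^4$. Part (c) follows from
$$r_j-\hat f_j=\mathbb E[f_\theta-\hat f_j\mid B_j],\qquad v_n\le\mathbb E\big[\|f_\theta-\hat f_n\|_\infty^2\mid B_n\big].\qquad∎$$

Call a uniformly bounded family of functions $g=(g_B)$ *centered* if $R_Bg_B=0$ for all $B$. Write
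$$S_N(g)=\sum_{y\in B_N}g_{B_N-y}(y).$$
The main example is $u_B^\alpha=\mathbf 1_{Q_B^\alpha}-\beta$. Its sum $\Delta_N^\alpha=\Delta^\alpha(B_N)=S_N(u^\alpha)$ is the leave-one-out coverage count of the Bayesian region, minus its mean.

**Lemma 3 (Conformal Balance).** *Let $e_n^\alpha(\psi)=\mathfrak P(\mathcal Y_{n+1}\in K_n^\alpha(\psi)\setminus Q_n^\alpha)$. For every score,*
$$\mathbb E|\Delta_{n+1}^\alpha|\le2(n+1)\,e_n^\alpha(\psi).$$
*Under (iii), $e_n^\alpha(\psi)\lesssim\mathbb ED_n^\alpha(\psi)+n^{-4}$.*

*Proof.* At least $\beta(n+1)$ points of $B_{n+1}$ lie in the conformal region computed from the other points. So $-\Delta_{n+1}$ is at most the number of points covered by their conformal region and missed by their Bayesian region. Since $\mathbb E\Delta_{n+1}=0$, the first claim follows. The second follows from
$$K_n(\psi)\setminus Q_n\subseteq\{c_n-LD_n(\psi)\le r_n<c_n\}.\qquad∎$$

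## 3. Bayesian Models Beyond the Root-$n$ Rate

### 3.1. Setup

Call a model *decreasing* if $d=1$, condition (i) holds, and $f_\theta'\le-1/L$ almost everywhere for each $\theta$. Predictive densities inherit this slope bound. Thus (ii) holds, and (iii) holds at all levels with $M=2L$.

In this section we identify laws with their distribution functions, and write $\mathbb F_n$ for the empirical law. Both constructions extend to every $d$ by letting the density depend only on the first coordinate.

### 3.2. Main Results

**Theorem 4 (One Level).** *For each $\alpha\in(0,1)$, there is a decreasing model with one real parameter such that*
$$\|D_n^\alpha\|_2\lesssim n^{-3/4},\qquad\|\mathrm{err}_n\|_2\lesssim n^{-1}.$$

**Theorem 5 (All Levels).** *There is a decreasing model such that*
$$\Big\|\sup_{0<\alpha<1}D_n^\alpha\Big\|_2+\|\mathrm{err}_n\|_2\lesssim n^{-2/3}(\log n)^{5/3}.$$

Neither prior depends on $n$. Both proofs start from an explicit description of the regions.

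**Lemma 6.** *In a decreasing model, $K_n^\alpha=[0,\hat q]$, where $\hat q=\mathcal Y_{(m)}$, $m=\lceil\beta(n+1)\rceil$, and $\mathcal Y_{(n+1)}:=1$. Moreover, $D_n^\alpha\le L|R_n(\hat q)-\beta|$.*

*Proof.* By Lemma 2(b), $r_{B_n-y+x}(y)\le r_n(x)$ holds exactly when $y\ge x$. This identifies $K_n$. Also $Q_n=[0,q]$ with $R_n(q)=\beta$, and $r_n\ge1/L$. ∎

*Proof of Theorem 4.* As in the asymmetric Laplace and tick-exponential families [14, 18], we make the likelihood score proportional to a centered indicator. We work on an interval $[0,b]$ and rescale at the end.

*Step 1 (The Model).* Let $\phi(y)=\log(1+y)$, and let $\chi=\phi^{-\beta/\alpha}$ on $[1,2]$. Put $b=2+\frac43\chi(2)/|\chi'(2)|$. Extend $\chi$ by letting $\chi'$ run linearly from $\chi'(2)$ to $\chi'(2)/2$ on $[2,b]$. Then $\chi(b)=0$, $\chi'<0$, and $\chi''>0$ on each piece.

For $\theta\in[1,2]$, define
$$F_\theta(y)=\begin{cases}\beta\,\phi(y)/\phi(\theta),&y\le\theta,\\ 1-\alpha\,\chi(y)/\chi(\theta),&y\ge\theta.\end{cases}$$
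With $s=\phi'/\phi$, we have $\chi'/\chi=-\beta s/\alpha$ on $[1,2]$. Hence $f_\theta$ is continuous at $\theta$, and the model is decreasing. Also, $\theta\mapsto f_\theta(y)$ is uniformly Lipschitz, and
$$F_\theta(\theta)=\beta,\qquad\partial_\theta\log f_\theta(y)=-\frac{s(\theta)}{\alpha}\big(\mathbf 1[y\le\theta]-\beta\big)\quad(y\ne\theta).$$

Take the prior density $p(\theta)=2\sin^2(\pi\theta)$ on $[1,2]$. Multiply the derivative of the likelihood by $p/s$ and integrate by parts, as in the van Trees argument [10]. This gives
$$\mathbb E[\mathbb F_n(\theta)-\beta\mid B_n]=\frac\alpha n\,\mathbb E\Big[\frac{(p/s)'}{p}(\theta)\,\Big|\,B_n\Big].\tag{2}$$
The right side has $L^2$ norm $O(1/n)$, because $\int(p')^2/p<\infty$.

*Step 2 (The Bahadur Remainder).* Let $U=F_\theta(\hat q)$, which is the $m$-th of $n$ uniform order statistics. Let $j=n\mathbb F_n(\theta)$ and $X=j-\beta n$. Conditionally on $j$:

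- if $j\ge m$, then $(\beta-U)/\beta$ has law $\mathrm{Beta}(j-m+1,m)$;
- if $j<m$, then $(U-\beta)/\alpha$ has law $\mathrm{Beta}(m-j,n-m+1)$.

In both cases, $U-\beta+X/n$ has conditional mean $O((1+X^2/n)/n)$ and conditional variance $O((1+|X|)/n^2)$. Since $j$ is binomial, we recover the classical bound [1, 6]
$$\|U-\beta+X/n\|_2\lesssim n^{-3/4}.$$
Now $R_n(\hat q)=\mathbb E[U\mid B_n]$. So (2), Jensen's inequality and Lemma 6 give $\|D_n\|_2\lesssim n^{-3/4}$.

Finally,
$$v_n\lesssim\mathbb E[(\theta-\hat q)^2\mid B_n]\lesssim\mathbb E[(U-\beta)^2\mid B_n],$$
and $\mathbb E(U-\beta)^4\lesssim n^{-2}$. Lemma 2(a) finishes the proof. ∎

*Proof of Theorem 5.* We use a series prior for the log-density, of the kind studied in [4].

*Step 1 (The Model).* For $j\ge0$ and $0\le k<2^j$, let $\Lambda_{jk}$ be the symmetric tent of height one on $[k2^{-j},(k+1)2^{-j}]$. With $a_j=2^{-j-1}(j+1)^{-2}$, set
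$$f_\theta(y)\propto\exp\Big(-4y+\theta_*y+\sum_{j,k}a_j\theta_{jk}\Lambda_{jk}(y)\Big).$$
The coefficients are independent, with density proportional to $\exp(-1/(1-x^2))$ on $(-1,1)$. The slope of $\log f_\theta$ lies in $[-7,-1]$, so the model is decreasing.

Let $\sigma(x)=2x/(1-x^2)^2$. The derivative of the log-likelihood in $\theta_{jk}$ is $na_j\int\Lambda_{jk}\,d(\mathbb F_n-F_\theta)$. Integration by parts in that coordinate gives
$$\int\Lambda_{jk}\,d(\mathbb F_n-R_n)=\frac{\mathbb E[\sigma(\theta_{jk})\mid B_n]}{na_j}.\tag{3}$$
The same identity holds for the function $y$ and the coordinate $\theta_*$, with $1$ in place of $a_j$.

*Step 2 (Ramps).* Fix $J\ge1$. For $t\in[0,1)$, let $g_t$ be the average of $\mathbf 1_{[0,t']}$ over $t'$ in the dyadic interval of length $2^{-J}$ containing $t$. The Faber–Schauder expansion of this ramp contains $1$, $y$, and at most one tent at each level $j<J$. All its coefficients have modulus at most one.

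Since $\mathbb E\exp(|\sigma(\theta_*)|^{1/2}/2)<\infty$, the maximum of $|\sigma|$ over the $2^J$ relevant coordinates has $L^2$ norm $O(J^2)$. Thus (3) gives
$$\Big\|\sup_t\Big|\int g_t\,d(\mathbb F_n-R_n)\Big|\Big\|_2\lesssim 2^JJ^4/n.$$

Next, $|\int(\mathbf 1_{[0,t]}-g_t)\,d(\mathbb F_n-R_n)|\le\mathbb E[\omega\mid B_n]$, where $\omega$ is the largest oscillation of $\mathbb F_n-F_\theta$ on an interval of length $2^{-J}$. If $n2^{-J}\ge\log n$, Bernstein's inequality on a grid of mesh $1/n$, together with monotonicity, gives $\|\omega\|_2\lesssim\sqrt{2^{-J}\log n/n}$.

Choosing $2^J\asymp n^{1/3}(\log n)^{-7/3}$ yields
$$\big\|\sup_t|\mathbb F_n(t)-R_n(t)|\big\|_2\lesssim n^{-2/3}(\log n)^{5/3}.\tag{4}$$
Almost surely, $|\mathbb F_n(\hat q)-\beta|\le2/n$ at every level. Lemmas 6 and 2(c) complete the proof. ∎

### 3.3. Implications

Both models lie within the scope of [3, Theorem 11]. The transducer equals one at $0$, so it is consonant. Lemma 1 supplies the linear separation of density levels, the slope bound gives Hausdorff stability, and Lemma 2(c) gives leave-one-out stability. The Glivenko–Cantelli condition follows from $\mathbb E\|\mathbb F_n-R_n\|_\infty\le\mathbb E\|\mathbb F_n-F_\theta\|_\infty\to0$.

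Theorem 5 also extends to the credal layer. The conformal transducer is within $O(1/n)$ of $1-\mathbb F_n$, and the Bayesian possibility contour $y\mapsto R_n\{r_n\le r_n(y)\}$ equals $1-R_n$. Their upper probabilities therefore agree at rate (4), uniformly over events.

The exponents are those of the Bahadur–Kiefer remainder [1, 12] and of the Kiefer–Wolfowitz theorem on concave majorants [13]. The next two sections show that they also limit models with no monotone structure.

## 4. Lower Bounds in Every Dimension

### 4.1. Main Result

**Theorem 7 (Limits of the Convergence Rate).** *Assume (iii) at level $\alpha$.*

*(a) We have $\|D_n^\alpha\|_2+\|\mathrm{err}_n\|_2\gtrsim n^{-3/4}$.*

*(b) If $\|\mathrm{err}_n\|_2=O(1/n)$, then*
$$\inf_\psi\mathbb ED_n^\alpha(\psi)\gtrsim n^{-3/4},\qquad\lim_{\tau\downarrow0}\limsup_{n\to\infty}\mathfrak P(D_n^\alpha\le\tau n^{-3/4})=0.$$

*(c) If (iii) holds with the same $M$ at all levels in an open interval $I\ni\alpha$, then*
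$$\sup_{\alpha'\in I}\|D_n^{\alpha'}\|_2+\|\mathrm{err}_n\|_2\gtrsim n^{-2/3}.$$

In the spirit of Roth's method in discrepancy theory [17], we correlate $\Delta$ with a statistic that changes sign across the boundary of the Bayesian region. Two lemmas prepare the argument. The first is a Bayesian form of the leave-one-out variance calculation of Rogers and Wagner [16].

**Lemma 8 (Covariance Identity).** *Let $g,g'$ be centered. Put $B=B_{N-2}$, $X=\mathcal Y_{N-1}$ and $X'=\mathcal Y_N$. Then*
$$\begin{aligned}\mathbb E[S_N(g)S_N(g')]={}&N\,\mathbb E[R_{N-1}(g_{N-1}g'_{N-1})]-N(N-1)\,\mathbb E[(F_\theta g_B)(F_\theta g'_B)]\\&+N(N-1)\,\mathbb E\big[(g_{B+X'}-g_B)(X)\,(g'_{B+X}-g'_B)(X')\big].\end{aligned}$$

*Proof.* The diagonal terms give the first summand. Each off-diagonal term equals $\mathbb E[g_{B+X'}(X)g'_{B+X}(X')]$. Expand the product in the last line. Its two cross terms have mean zero by centering, and $\mathbb E[g_B(X)g'_B(X')]=\mathbb E[(F_\theta g_B)(F_\theta g'_B)]$. ∎

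The second lemma runs the sandwich argument of [3] in reverse. Let $p=\lfloor\alpha(n+1)\rfloor$, and let $\hat c$ be the $p$-th smallest of $r_n(\mathcal Y_1),\ldots,r_n(\mathcal Y_n)$.

**Lemma 9.** *We have $|\hat c-c_n|\le LD_n+\mathrm{err}_n$, and*
$$K_n\triangle Q_n\subseteq\{|r_n-c_n|\le LD_n+2\,\mathrm{err}_n\}.$$

*Proof.* The definitions give
$$\{r_n\ge\hat c+\mathrm{err}_n\}\subseteq K_n\subseteq\{r_n\ge\hat c-\mathrm{err}_n\}.$$
Some point of $Q_n$ has $r_n=c_n$. It is within $D_n$ of $K_n$, so $\hat c-\mathrm{err}_n\le c_n+LD_n$.

If $\hat c+\mathrm{err}_n<c_n$, the intermediate value theorem gives a point with $r_n=\hat c+\mathrm{err}_n$. This point lies in $K_n$, hence within $D_n$ of $Q_n$, so $c_n\le\hat c+\mathrm{err}_n+LD_n$. Both claims follow. ∎

*Proof of Theorem 7.* Put $\rho=\|\mathrm{err}_n\|_2+n^{-2}$. The second term absorbs the exceptional events in (iii). By Lemma 2, $\|v_j\|_2\lesssim\rho$ for $|j-n|\le2$. Fix a small $\varepsilon>0$, and set
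$$\begin{aligned}&w=\varepsilon n^{-1/2},&&W=1,&&g=u^\alpha&&\text{for (a) and (b)},\\&w=\varepsilon n^{-1/3},&&W=2L^2Mw,&&g=u^\alpha-u^{\alpha+W}&&\text{for (c)}.\end{aligned}$$
In both cases $w\le W$, $nw^2W\lesssim\varepsilon^2$, and $R_Bg_B^2\le W$.

*Step 1 (A Boundary Statistic).* With $Q_B=Q_B^\alpha$, define
$$H_B(x)=\int_Y k_w(x,x')\big(\mathbf 1_{Q_B}(x)-\mathbf 1_{Q_B}(x')\big)dx',\qquad G_B=H_B/r_B,\qquad T_N=S_N(G).$$
For bounded $\varphi$, symmetry of $k_w$ gives
$$\int H_B\varphi=\iint_{Q_B\times Q_B^c}k_w(x,x')\big(\varphi(x)-\varphi(x')\big)\,dx\,dx'.\tag{5}$$
Write $\mathcal E_B=\mathcal E_w(Q_B)$, so that $|H_B|\le1$ and $\int|H_B|=2\mathcal E_B$. Using this, and taking $\varphi=1$, $\mathbf 1_{Q_B}$ and $f_\theta/r_B$ in (5), we obtain
$$R_BG_B=0,\quad R_B(u_B^\alpha G_B)=\mathcal E_B,\quad|F_\theta G_B|\lesssim w\mathcal E_B,\quad R_BG_B^2\lesssim\mathcal E_B.\tag{6}$$
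By Lemma 1, $\mathcal E_B\gtrsim w$ always, and $\mathcal E_B\le LMw$ when $B$ satisfies the margin bound.

For such $B$, the function $G_B$ vanishes outside $\{|r_B-c_B|\le Lw\}$, a set of predictive mass at most $L^2Mw$. In case (c), $G_B$ therefore vanishes on $Q_B^{\alpha+W}$. So $R_B(g_BG_B)=\mathcal E_B$ for such $B$ in both cases.

*Step 2 (The Effect of One Observation).* By Lemmas 1 and 2, adding a point changes $r_B-c_B$ by at most $C_0v_B$ in sup norm. Let $Z_B=\{|r_B-c_B|\le C_0v_B\}$, taking the union over both levels in case (c). Put
$$z_B(y)=\mathbf 1_{Z_B}(y)+\int_{Z_B}k_w(y,x')\,dx'+v_B,\qquad V_n=\sum_{y\in B_n}z_{B_n-y}(y).$$
For every $x$, we have $|g_{B+x}-g_B|+|G_{B+x}-G_B|\lesssim z_B$. In particular, adding any point to $B_n$ changes $\Delta_n$ and $T_n$ by at most $C(1+V_n)$.

Condition (iii) gives $\mathbb E(\int z_j)^2\lesssim\rho^2$ for $|j-n|\le2$. Given $B$, two further observations have joint density at most $L^2$. Hence, for $N\in\{n,n+1\}$ and any two of the families $g,G$, the last line of Lemma 8 is $O(n^2\rho^2)$.

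Also $z_{B+x}\lesssim z'_B$, where $z'_B$ is defined with a larger $C_0$. The same reasoning therefore gives
$$\mathbb EV_n\lesssim n\rho,\qquad\mathbb EV_n^2\lesssim n\rho+n^2\rho^2.$$

*Step 3 (Moments).* We may assume $\rho\le\varepsilon\sqrt{w/n}$. Otherwise (a) and (c) are immediate, and in (b) this inequality holds for large $n$. Lemma 8, (6) and Step 2 then give
$$\mathbb ET_n^2+\mathbb ET_{n+1}^2+\mathbb EV_n^2\lesssim nw.\tag{7}$$
Since $\mathbb ES_{n+1}(g)^2\ge0$, Lemma 8 also gives
$$\mathbb E(F_\theta g_{n-1})^2\lesssim W/n+\rho^2\lesssim W/n.$$
Apply Lemma 8 once more, and use (6) and Cauchy–Schwarz. For small enough $\varepsilon$,
$$\mathbb E[S_{n+1}(g)T_{n+1}]\ge C^{-1}nw-Cn^2w^2\sqrt{W/n}-Cn^2\rho^2\gtrsim nw.\tag{8}$$

*Step 4 (Parts (a) and (c)).* By Lemma 2(b) and (ii), the Bayesian scores of $B_{n+1}$ are almost surely distinct. So the number of points covered by their leave-one-out conformal regions is almost surely constant. Since $\mathbb ET_{n+1}=0$, at each level under consideration
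$$\mathbb E[\Delta_{n+1}T_{n+1}]=(n+1)\,\mathbb E\big[(\mathbf 1_{Q_n}-\mathbf 1_{K_n})(\mathcal Y_{n+1})\,T_{n+1}\big].$$
Bound $|T_{n+1}|$ by $|T_n|+C(1+V_n)$, which depends only on $B_n$. By Lemma 9, (iii) and (7), the right side has modulus at most
$$Cn\,\|\lambda(K_n\triangle Q_n)\|_2\sqrt{nw}\lesssim n(\|D_n\|_2+\rho)\sqrt{nw}.$$
Comparison with (8) shows that $\|D_n\|_2+\rho\gtrsim\sqrt{w/n}$ at one of the levels used. With $\varepsilon$ fixed, this proves (a) and (c).

*Step 5 (Anti-Concentration).* Assume now $\rho\lesssim1/n$. Let $t=\tau n^{1/4}$, and let $\Phi$ clip the real line to $[-2t,2t]$. By exchangeability and (5),
$$\frac{\mathbb E[T_{n+1}\Phi(\Delta_{n+1})]}{n+1}=\mathbb E\iint_{Q_n\times Q_n^c}k_w(x,x')\big[\Phi(\Delta(B_n+x))-\Phi(\Delta(B_n+x'))\big]dx\,dx'.\tag{9}$$
On this domain, $\Delta(B_n+x)-\Delta(B_n+x')=1+\xi$, where
$$|\xi|\le\#\{y\in B_n:\ y\in Q_{B_n-y+x}\triangle Q_{B_n-y+x'}\}.$$
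Since $\Phi$ is nondecreasing and 1-Lipschitz, the bracket in (9) is at least $\mathbf 1_{\mathcal A}-|\xi|$, where
$$\mathcal A=\{|\Delta_n|+C(1+V_n)+1\le2t\}.$$

To bound the contribution of $\xi$, take $y=\mathcal Y_n$ and $B=B_{n-1}$. The integrand vanishes unless $|r_B(x)-c_B|\le Lw+C_0v_B$. If $B+x$ satisfies the margin bound, Lemmas 1 and 2 give
$$\lambda(Q_{B+x}\triangle Q_{B+x'})\lesssim w\sqrt{v_B}.$$
The pairs $(B,x)$ for which $B$ or $B+x$ violates the margin bound have $\mathfrak P\otimes\lambda$ measure $O(n^{-4})$, since $r_B\ge1/L$. Integrating over $\mathcal Y_n$ first, we find
$$\mathbb E\iint_{Q_n\times Q_n^c}k_w|\xi|\lesssim nw\,\mathbb E[(w+v_B)\sqrt{v_B}]+n^{-3}\lesssim\varepsilon w+o(w).$$

By (7), the left side of (9) is $O(t\sqrt{w/n})$. Since $\mathcal E_B\gtrsim w$, it follows that $\mathfrak P(\mathcal A)\lesssim\tau/\sqrt\varepsilon+\varepsilon+o(1)$. Take $\varepsilon=\tau^{2/3}$ and recall that $\mathbb EV_n=O(1)$. For small $\tau$, we obtain
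$$\limsup_{n\to\infty}\mathfrak P(|\Delta_n|\le\tau n^{1/4})\lesssim\tau^{2/3}.\tag{10}$$

*Step 6 (Part (b)).* By (10), $\mathbb E|\Delta_n|\gtrsim n^{1/4}$. Lemma 3 gives the first claim.

For the second, note that $|n-p-\beta n|\le1$ and
$$\#\{y\in B_n:r_n(y)>\hat c\}\le n-p\le\#\{y\in B_n:r_n(y)\ge\hat c\}.$$
Suppose $D_n\le\tau n^{-3/4}$. Call $y\in B_n$ *borderline* if
$$|r_{B_n-y}(y)-c_{B_n-y}|\le L\tau n^{-3/4}+Cv_{B_n-y}.$$
By Lemmas 9 and 2(a) and Step 2, every other $y$ satisfies $r_n(y)>\hat c$ if $y\in Q_{B_n-y}$, and $r_n(y)<\hat c$ otherwise.

So $|\Delta_n|$ is at most one plus the number of borderline points. By (iii), this number has mean $O(\tau n^{1/4}+1)$. Markov's inequality gives
$$\mathfrak P(D_n\le\tau n^{-3/4})\le\mathfrak P(|\Delta_n|\le\sqrt\tau\,n^{1/4})+C\sqrt\tau+o(1),$$
and (10) completes the proof. ∎

### 4.2. Implications

Suppose a bound $\|D_n\|_2\lesssim\epsilon_n+\|\mathrm{err}_n\|_2$, of the same form as (1), holds in a model satisfying (i)–(iii). Its right side cannot be $o(n^{-3/4})$. If the bound and (iii) hold uniformly over an interval of levels, it cannot be $o(n^{-2/3})$. Theorems 4 and 5 attain both exponents in every dimension.

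Part (b) covers the regime that [3] describes as typical of regular parametric models. There, no choice of score improves on the exponent $3/4$. In particular, the distance in Theorem 4 has exact order $n^{-3/4}$, both in mean and in probability.

## 5. The Two-Level Obstruction

Theorem 4 tailors the model to one level, and one might hope to do the same for two. We now rule this out in dimension one, without any hypothesis on $\mathrm{err}_n$.

### 5.1. Main Result

**Theorem 10 (Two Levels).** *Let $0<\alpha'<\alpha<1$, and assume (iii) at level $\alpha$. For arbitrary scores $\psi_j,\psi_j'$,*
$$\frac1n\sum_{j=n}^{2n-1}\big(e_j^\alpha(\psi_j)+e_j^{\alpha'}(\psi_j')\big)\gtrsim\frac1{n\delta_n}=n^{-\frac{d+1}{d+2}}(\log n)^{-\frac1{d+2}}.$$
*If (iii) also holds at level $\alpha'$, the same bound holds with each $e_j$ replaced by $\mathbb ED_j$.*

The idea is to stop sampling between the two Bayesian boundaries for a while. If both regions were nearly conformal, the unordered sample would not reveal this change. Yet the change would create a jump in the predictive density.

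*Proof.* Fix a small $\varepsilon>0$ and put $k=\lceil n\delta_n/\varepsilon^3\rceil$. We show that every block $[m,m+k)\subseteq[n,2n)$ satisfies
$$\sum_{j=m}^{m+k-1}(e_j^\alpha+e_j^{\alpha'})>\varepsilon^2.\tag{11}$$
Summing over $\lfloor n/k\rfloor$ disjoint blocks then proves the first claim, and Lemma 3 gives the second. Suppose (11) fails for some $m$, and put $\eta=k/m$.

*Step 1 (A Change of Sampling).* Let $g=u^\alpha-(\alpha/\alpha')u^{\alpha'}$. This family is centered, and
$$g_B=\begin{cases}0&\text{on }Q_B^\alpha,\\-1&\text{on }Q_B^{\alpha'}\setminus Q_B^\alpha,\\\alpha/\alpha'-1&\text{elsewhere}.\end{cases}$$
Define a new law $\nu$ by drawing $B_m$ from $\mathfrak P$, and then drawing $\mathcal Y_{j+1}$ from the density $(1+g_j)r_j$ for $m\le j<m+k$.

Consider one such step applied to a bag of size $j$ that has its $\mathfrak P$-law. By exchangeability, the resulting bag has density $1+S_{j+1}(g)/(j+1)$ with respect to the $\mathfrak P$-law of $B_{j+1}$. By Lemma 3, the total variation distance between these laws is at most $e_j^\alpha+(\alpha/\alpha')e_j^{\alpha'}$.

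Markov kernels contract total variation, so these errors add. For each $j\in[m,m+k]$, the laws of $B_j$ under $\nu$ and $\mathfrak P$ therefore differ by $O(\varepsilon^2)$.

*Step 2 (Tracking the Predictive Density).* Call a time $j$ *good* if $\|r_j-\hat f_j\|_\infty\le\delta_n/\varepsilon^2$. This property depends only on $B_j$. By Lemma 2(c) and Step 1, each time is bad with $\nu$-probability $O(\varepsilon^2)$.

Let a bar denote averaging over cells. For each cell, the number of new points in it, minus its compensator, is a $\nu$-martingale. Its increments are bounded by one, and its predictable variation is at most $\sigma^2=Cnh^d$. Freedman's inequality [8] bounds the probability that its modulus ever reaches $x$ by $2\exp(-x^2/(2\sigma^2+2x))$. Take $x$ to be a large multiple of $\sqrt{nh^d\log n}\asymp nh^d\delta_n$, and sum over cells. With $\nu$-probability tending to one, uniformly in $j$ and on $Y$,
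$$j\hat f_j=m\hat f_m+\sum_{i=m}^{j-1}\overline{(1+g_i)r_i}+O(n\delta_n).\tag{12}$$

For small $\varepsilon$ and large $n$, we can thus fix a realization on which:

- $B_m$ satisfies the margin bound, and (12) holds;
- the times $m$ and $m+k$ are good;
- at most $\varepsilon k$ times are bad.

Write $f=r_m$ and $c=c_m^\alpha$. Equation (12) first gives $\|r_j-f\|_\infty\lesssim\eta$ at good times. Substitute this back into (12), discard the bad times, and use $\delta_n/\varepsilon^2+\eta^2\lesssim\varepsilon\eta$. At every good time $j$,
$$\Big\|r_j-f-\frac1m\sum_{\substack{m\le i<j\\ i\text{ good}}}\overline{g_if}\Big\|_\infty\le\zeta:=C_1\varepsilon\eta.\tag{13}$$
We take $C_1\ge2$, so that $h\le\zeta$. Note that $\zeta\to0$.

*Step 3 (The Inner Boundary Stays in Place).* The margin bound gives
$$c-c_m^{\alpha'}\ge\gamma:=(\alpha-\alpha')/(LM).$$
Let $U$ be the union of the cells meeting $\{f\ge c-\gamma/2\}$. At good times, Lemma 1 shows that both cutoffs are within $O(\eta)$ of their initial values. Hence $Q_j^\alpha\subseteq U\subseteq Q_j^{\alpha'}$ for large $n$, and
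$$g_j=-\mathbf 1_{U\setminus Q_j^\alpha}\quad\text{on }U.$$
By (13), $r_j\le f+\zeta$ on $Q_j^\alpha$. Lemma 1 now improves the cutoff bound to $c_j^\alpha\le c+C_2\zeta$ at all good times.

Let $A$ be the union of the cells contained in $\{f\ge c+(C_2+1)\zeta\}$. We claim that, at every good time,
$$r_j\ge f-\zeta\ \text{ on }A,\qquad A\subseteq Q_j^\alpha.\tag{14}$$
If the inclusion holds at all earlier good times, the sum in (13) vanishes on $A$. Then $r_j\ge f-\zeta\ge c_j^\alpha$ on $A$, which proves (14) by induction.

The margin bound gives $\lambda(Q_m^\alpha\setminus A)\lesssim\zeta$. By (14),
$$R_j(Q_j^\alpha\setminus A)=\beta-R_j(A)\le R_m(Q_m^\alpha\setminus A)+\zeta.$$
Thus $\lambda(Q_j^\alpha\setminus A)\le C_3\zeta$ at all good times.

*Step 4 (A Jump).* Both $A$ and $A^c$ have measure bounded away from zero. Let $S$ be the union of the cells outside $A$ at distance at most $C_4\zeta$ from $A$. By Lemma 1, we can choose $C_4$ so that $\lambda(S)\ge2C_3\zeta$. For large $n$, $S\subseteq U$.

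At each good time $i$, at least half of $S$ lies outside $Q_i^\alpha$. Hence $\int_Sg_if\le-\lambda(S)/(2L)$. Since $S$ is a union of cells, averaging (13) over $S$ at time $m+k$ gives
$$\frac1{\lambda(S)}\int_S(r_{m+k}-f)\le\zeta-\frac{(1-\varepsilon)\eta}{2L}.$$
On the other hand, $r_{m+k}-f$ is $2L$-Lipschitz and is at least $-\zeta$ on $A$. It is therefore at least $-\zeta-2L(C_4\zeta+h)$ on $S$.

Together these bounds give $\eta\le C\zeta=CC_1\varepsilon\eta$, with constants independent of $\varepsilon$. This is a contradiction for small $\varepsilon$. ∎

### 5.2. Implications

**Corollary 11 (At Most One Exceptional Level).** *Let $d=1$. Among the levels satisfying (iii), at most one has*
$$\inf_\psi\mathbb ED_n^\alpha(\psi)=o\big(n^{-2/3}(\log n)^{-1/3}\big).$$

Theorem 4 shows that this level can be placed anywhere. Theorem 5 shows that, up to a factor $(\log n)^2$, agreement at all levels is no harder than agreement at two. The conformal credal set encodes the regions at every level, so $2/3$ is the exponent relevant to the credal route in [3].

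## 6. Conclusion

The best exponents in a bound of the form (1) are $3/4$ at one level and $2/3$ over an interval of levels, in every dimension. In dimension one, the exponent $2/3$ is forced by any two levels, whatever the prior, the score, and the stability of the model.

Three questions remain open. First, for arbitrary unstable models, Theorem 7(a) bounds the distance plus the leave-one-out error, and we have not proved that the second term can be removed. Second, Theorem 10 has the sharp exponent when $d=1$, but we do not know whether it can be strengthened to $2/3$ when $d\ge2$. Third, our bounds average over the prior. Their analogues at a fixed parameter value, and under misspecification, would need further arguments.
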